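# Efficiency bounds for the loadings of approximate factor models of high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The principal components and quasi-maximum likelihood estimators of the loadings in an approximate factor model carry a bias that does not vanish as the sample size $T$ grows. With $N$ variables and strong factors, their limit theory therefore requires $\sqrt T/N\to0$. This paper determines what is achievable beyond that range when the factors are independent of the errors. Let $\kappa$ be the strength of the factors, with $\kappa=N$ for strong factors. We consider i.i.d. observations and error distributions near any normal law with a well-conditioned covariance matrix. Under a strength condition that makes principal components consistent, we obtain the exact local asymptotic minimax risk for the loadings of $m$ variables when $m\kappa^k\ll T\ll m\kappa^{k+1}$, for every integer $k\ge0$. It is the risk with observed factors, except that the factor variance is reduced by its $k$th Bhattacharyya bound. The risk is finite if no linear combination of the factors is normal, and an instrumental variables estimator then comes arbitrarily close to it. If such factors are strong, and normalized linear combinations of the errors have $q\ge4$ bounded moments, the estimator improves the mean squared rate $T^{-1}+N^{-2}$ to $T^{-1}+N^{-q}$, also under heteroskedasticity and weak serial dependence.

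**Key Words:** Approximate factor models; Efficiency bound; Bhattacharyya bound; Non-normality; Weak factors; Instrumental variables

## 1 Introduction

A central message of large-dimensional factor analysis is that latent factors are as good as observed ones. With many variables, the estimated loadings behave like the coefficients of a regression on the true factors. This paper asks how far that message extends, and what replaces it where it fails.

In the approximate factor model of Chamberlain and Rothschild (1983), the idiosyncratic errors may be dependent across variables in an unknown way. Bai and Li (2016) show that the quasi-maximum likelihood estimator (QMLE) of the loadings then has mean squared error $O_p(T^{-1})+O_p(N^{-2})$. The second term is absent in exact factor models (Bai and Li, 2012), and they interpret it as the price of the greater generality. When $\sqrt T/N\to0$ it is negligible, and the QMLE has the limiting distribution of the infeasible regression.

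The same condition appears for principal components (Bai, 2003), which are asymptotically equivalent to the QMLE for the loadings (Barigozzi, 2023); see Barigozzi (2024) for a review. The results of Bai and Ng (2023) and Fan, Yan and Zheng (2024) for weaker factors also contain remainders that do not vanish with $T$. In all these papers, inference rests on conditions that keep the bias below the sampling error. They leave open whether another estimator can avoid the bias, and at what cost in variance.

We answer both questions. Normalize the factor variance to $I_r$, and let $\kappa$ be the order of the eigenvalues of $\Lambda'\Lambda$. With the factor distribution we associate matrices

$$I_r=J_0\ge J_1\ge J_2\ge\cdots,$$

where $I_r-J_k$ is the $k$th Bhattacharyya (1946) bound for a location shift of that distribution. Suppose that the observations are i.i.d., that the factors are independent of the errors, and that the loadings of $m$ variables are to be estimated. Near a normal error law with covariance matrix $\Omega$, we show that the efficiency bound for the $i$th loading is

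$$\Omega_{ii}\,J_k^{-1}/T\qquad\text{when}\qquad m\kappa^k\ll T\ll m\kappa^{k+1}. \tag{1}$$

The bound refers to quadratic loss summed over the $m$ variables. It is sharp when the factors are strong, and for weaker factors under the strength condition in Assumption D.2 below.

Thus there is a staircase of efficiency bounds, and the observed-factor variance is only its first step. For the whole loading matrix with strong factors, the steps occur at $T\asymp N^2,N^3,N^4,\dots$. For a normal factor the bound is already infinite on the second step. If no linear combination of the factors is normal, every step is finite. For a single factor the staircase is flat if and only if the factor has infinite Fisher information.

The estimator that approaches (1) regresses the data on the principal components, using nonlinear functions of the components as instruments. It does not need the error covariance matrix to be sparse or estimable. For strong factors we derive its limit theory under serial dependence and heteroskedasticity. When $T/N^2\to\infty$, it also yields a feasible generalized least squares (GLS) estimator of the factors.

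Several ideas used here have a history. That non-normality can identify a structural relation goes back to Reiersøl (1950). Bickel and Ritov (1987) obtain the efficiency bound for errors-in-variables regression with normal errors, which is the closest precedent for our case $k=1$. Non-normal factors are also exploited by Blanchard et al. (2006), who assume normal noise, and by Bonhomme and Robin (2009), who restrict the dependence among the errors.

Our constraints on the instruments are higher-order orthogonality conditions. Mackey, Syrgkanis and Zadik (2018) and Jin, Mackey and Syrgkanis (2025) use such conditions to improve rates in partially linear models, where normality is also the obstacle. Related corrections are made by Evdokimov and Zeleneev (2023) for small measurement errors. Waterman and Lindsay (1996) and Bonhomme, Jochmans and Weidner (2024) project on Bhattacharyya bases in parametric likelihoods.

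What is new here is the bound (1). It shows that each order of orthogonality becomes necessary at a definite relative rate of $m$, $\kappa$ and $T$, and it gives the exact cost. The main difficulty is the lower bound. The least favorable change in the error distribution is larger than the change in the loadings by the factor $\kappa^{k/2}$. It must be built so that all but a small, exactly known part is invisible in the data, simultaneously for up to $N$ loadings.

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the operator norm. For a multi-index $\beta$, $\partial^\beta$ is the corresponding partial derivative. The relation $a\ll b$ means $a/b\to0$, and limits are taken as $N,T\to\infty$. Proofs are collected in the supplement.

## 2 Factor models

We observe the $N\times1$ vectors

$$z_t=\alpha+\Lambda f_t+e_t,\qquad t=1,\dots,T, \tag{2}$$

where $\Lambda=(\lambda_1,\dots,\lambda_N)'$ is $N\times r$ and $r$ is fixed and known. Let $\bar z$ and $M_{zz}$ be the sample mean and the sample covariance matrix.

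### 2.1 Assumptions

Fix an integer $k\ge0$. The constant $C$ does not depend on $N$ or $T$.

**Assumption A [Factors]:** The $f_t$ have a common distribution $\mu$ that does not depend on $N$ or $T$. It has mean zero, covariance matrix $I_r$ and finite fourth moments. The sequences $\{f_t\}$ and $\{e_t\}$ are independent.

**Assumption B [Factor loadings]:** $\|\lambda_i\|\le C$ for all $i$. The eigenvalues of $\Lambda'\Lambda/\kappa$ lie in $[C^{-1},C]$, where $\kappa\to\infty$.

**Assumption C [Cross-sectional dependence and heteroskedasticity]:** $Ee_t=0$. For some integer $q\ge\max(4,k+2)$, we have $E|u'e_t|^q\le C$ for all $t$ and all unit vectors $u$.

With $q=2$ this would be the bounded-eigenvalue condition of Chamberlain and Rothschild. We impose the same condition on a higher moment. The distribution of $e_t$ may change with $t$, and the covariances need not be summable.

**Assumption D [Serial dependence and strength]:** One of the following holds.

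D.1 $\kappa=N$, and $(f_t,e_t)$ is $\rho$-mixing with $\rho(j)\le Cj^{-3}$. Here $\rho(j)$ is the maximal correlation between functions of a past and a future that are $j$ periods apart.

D.2 The $(f_t,e_t)$ are independent over $t$, and $\kappa\gg NT^{2/q-1}\log N$.

When $N\asymp T$, D.2 allows $\kappa=N^a$ for any $a>2/q$.

### 2.2 The information matrices

Let $\mathcal S_k$ be the set of $s\in L^2(\mu)$ for which there is a real polynomial $P$ of degree at most $k$ such that

$$E[s(f)g(f)]=E[P(\partial)g(f)]\qquad\text{for all Schwartz functions }g. \tag{3}$$

This is a finite-dimensional space that contains the constants. Let $\Pi_k$ be the orthogonal projection on it, applied coordinatewise, and define

$$J_k=E\big[(f-\Pi_kf)(f-\Pi_kf)'\big].$$

If $\mu$ has a smooth density and the ratios $\partial^\beta\mu/\mu$, $|\beta|\le k$, are square integrable, these ratios span $\mathcal S_k$. Then $I_r-J_k$ is the $k$th Bhattacharyya bound for estimating $\theta$ from one observation of $\theta+f$. Definition (3) itself needs no smoothness.

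**Proposition 1 (Properties of $J_k$)** *Let $\mu$ have mean zero and covariance matrix $I_r$. Then $I_r=J_0\ge J_1\ge\cdots$, and the following hold.*

*(a) If $v'f$ is non-normal for every $v\ne0$, then $J_k>0$ for all $k$. If, for a unit vector $v$, $v'f$ is normal and independent of $f-vv'f$, then $J_1$ is singular.*

*(b) If $\mu$ has a finite Fisher information matrix $\mathcal F$ for location, then $J_1=I_r-\mathcal F^{-1}$.*

*(c) For $r=1$, $J_k=1$ for all $k$ if and only if the Fisher information of $\mu$ is infinite.*

*(d) For the standardized gamma distribution with shape $\nu$ and $k<\nu/2$, we have $J_k^{-1}=\binom{\nu}{k}/(k+1)$.*

In (c), the Fisher information is infinite by convention if $\mu$ has no absolutely continuous density.

Table 1: The ratio $J_k^{-1}$ of the efficiency bound to the observed-factor variance ($r=1$)

| Factor distribution | $k=0$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
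|---|---|---|---|---|---|
| Normal | 1 | ∞ | ∞ | ∞ | ∞ |
| Gamma with shape 9 | 1 | 4.5 | 12 | 21 | 25.2 |
| Uniform, or any discrete law | 1 | 1 | 1 | 1 | 1 |

### 2.3 The estimator and the identification restriction

Let $p(x)$ be the vector of orthonormal Hermite functions on $\mathbb R^r$ of total degree at most $L$. They span the polynomials of degree at most $L$ multiplied by $e^{-\|x\|^2/2}$. Fix $L$ and a ridge constant $\tau>0$. Under D.1 the estimator is computed in three steps.

1. Let $\hat U$ and $\hat D$ contain the $r$ leading eigenvectors and eigenvalues of $M_{zz}$. Put $\hat W=\hat U\hat D^{-1/2}$ and $\hat x_t=\hat W'(z_t-\bar z)$.

2. Among the functions $g=\Gamma'p$ with values in $\mathbb R^r$, let $\hat g$ minimize
$$\frac1T\sum_{t=1}^T\|\hat x_t-g(\hat x_t)\|^2+\tau\|\Gamma\|^2\quad\text{subject to}\quad\sum_{t=1}^T\partial^\beta g(\hat x_t)=0\ \text{ for }|\beta|\le k. \tag{4}$$

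3. Put $\hat\Lambda=\big(\sum_tz_t\hat g(\hat x_t)'\big)\big(\sum_t\hat x_t\hat g(\hat x_t)'\big)^{-1}$.

Step 2 is a ridge regression with linear constraints. The constraints make the mean of the instrument insensitive, up to order $k$, to the error contained in $\hat x_t$.

Under D.2 we use cross-fitting, as in Chernozhukov et al. (2018). Split the sample into halves. On half $j$, compute $\hat\Lambda_j$ as above, but with weights $\hat W_j$ obtained from the other half. Then put

$$\hat\Lambda=\tfrac12\big\{\hat\Lambda_1+\hat\Lambda_2(\hat W_1'\hat\Lambda_2)^{-1}\big\}.$$

To fix the rotation we use the following restriction.

IC: $W_0$ is a nonrandom $N\times r$ matrix with $\|W_0\|\le C\kappa^{-1/2}$ and $W_0'\Lambda\to I_r$. The normalized loadings and their estimator are

$$\Lambda^*=\Lambda(W_0'\Lambda)^{-1},\qquad\tilde\Lambda=\hat\Lambda(W_0'\hat\Lambda)^{-1}.$$

The matrix $W_0$ only selects a basis and does not affect the estimated column space. The choice $W_0=\Lambda(\Lambda'\Lambda)^{-1}$ gives $\Lambda^*=\Lambda$.

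## 3 Asymptotic properties of the estimator

Let $g_0$ solve the population version of (4), in which $\hat x_t$ is replaced by $f\sim\mu$. Define

$$h=\{E[g_0(f)f']\}^{-1}g_0,\qquad V=E[h(f)h(f)'].$$

Lemma A.1 shows that, if $J_k>0$, these are well defined for large $L$ and small $\tau$, and that

$$V\to J_k^{-1}\qquad\text{as }L\to\infty\text{ and }\tau\to0. \tag{5}$$

From now on $L$ is fixed and large enough, and $\tau$ is fixed and small enough. The thresholds depend only on $\mu$ and $k$.

### 3.1 Convergence rate

**Theorem 1 (Convergence rate)** *Under Assumptions A–D and IC, if $J_k>0$, then*

$$\frac1N\sum_{i=1}^N\|\tilde\lambda_i-\lambda_i^*\|^2=O_p(T^{-1})+O_p\big(N^{-1}\kappa^{-(k+1)}\big).$$

For strong factors with no normal linear combination, the choice $k=q-2$ gives $O_p(T^{-1})+O_p(N^{-q})$.

**Remark 1.** The independence in Assumption A cannot be weakened to a zero conditional mean. Let $N$ be even, $\iota=(1,\dots,1)'$ and $v=N^{-1/2}(1,-1,\dots,1,-1)'$. Let

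$$z_t=\sqrt2(\iota\cos\theta_t+v\sin\theta_t)+u_t,$$

with independent uniform angles $\theta_t$ and independent $u_t\sim N(0,I_N)$. For any $a$, put $f_t=\sqrt2\cos(\theta_t-a)$ and $w_t=\sqrt2\sin(\theta_t-a)$. Then

$$z_t=(\iota\cos a+v\sin a)f_t+\{(v\cos a-\iota\sin a)w_t+u_t\},\qquad E(w_t\mid f_t)=0.$$

Both $a=0$ and $a=N^{-1/2}$ satisfy Assumptions B–D with the same non-normal factor distribution. Even after rescaling, their loadings are at a mean squared distance of order $N^{-2}$. So the rate of Bai and Li (2016) cannot be improved when the factors may drive the error covariances.

### 3.2 Asymptotic representation and limiting distribution

**Theorem 2 (Asymptotic representation)** *Under the assumptions of Theorem 1, for any nonrandom sets $\mathcal I\subset\{1,\dots,N\}$ of size $m\ge1$,*

$$\sum_{i\in\mathcal I}\Big\|\tilde\lambda_i-\lambda_i^*-\frac1T\sum_{t=1}^Th(f_t)e_{it}\Big\|^2=o_p(m/T)+O_p\big(\kappa^{-(k+1)}\big).$$

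The last term does not grow with $m$, because Assumption C limits the total bias over all variables. This is why $m$ enters the thresholds in (1).

**Corollary 1 (Limiting distribution)** *Let $V_i=T^{-1}\sum_t\sum_sE[h(f_t)h(f_s)']E(e_{it}e_{is})$. Under the assumptions of Theorem 1, if $T/\kappa^{k+1}\to0$ and the eigenvalues of $V_i$ are bounded away from zero, then*

$$V_i^{-1/2}\sqrt T(\tilde\lambda_i-\lambda_i^*)\xrightarrow{d}N(0,I_r).$$

If $e_{it}$ is serially uncorrelated, then $V_i=\phi_i^2V$, where $\phi_i^2=T^{-1}\sum_tEe_{it}^2$. Suppose that no linear combination of the factors is normal and that the errors have enough moments. Then the corollary covers strong factors with $T$ of any polynomial order in $N$. For independent observations with $N\asymp T$, it also covers $\kappa=N^a$ for every $a\in(0,1]$.

## 4 Efficiency bounds

In this section the $(f_t,e_t)$ are i.i.d., with $f_t\sim\mu$ independent of $e_t\sim\pi$. We localize around the following sequence of models.

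**Assumption E [Center of the neighborhood]:** $\mu$ has mean zero and covariance matrix $I_r$. The matrix $\Lambda_0$ satisfies Assumption B, and $N/(\kappa T)\to0$. The eigenvalues of the covariance matrix $\Omega$ lie in $[C^{-1},C]$. Finally, $W_0'\Lambda_0=I_r$ and $\|W_0\|\le C\kappa^{-1/2}$.

Let $\mathcal I$ be a set of $m$ variables, $1\le m\le N$. For $b>0$ and $0<\delta<1$, let $\mathcal N(b,\delta)$ consist of the pairs $(\Lambda,\pi)$ such that $\pi$ has mean zero and

$$\|\Lambda-\Lambda_0\|^2\le\frac{bm}T,\qquad\Big|\frac{d\pi}{dN(0,\Omega)}-1\Big|\le\delta.$$

These error distributions satisfy Assumption C for every $q$. For a fixed positive definite matrix $\Psi$ and any estimator $\check\Lambda$ of $\Lambda^*$, define

$$\mathcal R(\check\Lambda;b,\delta)=\sup_{\mathcal N(b,\delta)}E\min\left\{\frac{T\sum_{i\in\mathcal I}(\check\lambda_i-\lambda_i^*)'\Psi(\check\lambda_i-\lambda_i^*)}{\sum_{i\in\mathcal I}\Omega_{ii}},\ b\right\}.$$

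We read $\operatorname{tr}(\Psi J_k^{-1})$ as $+\infty$ when $J_k$ is singular.

**Theorem 3 (Lower bound)** *Let Assumption E hold, and suppose that $k=0$ or $T\gg m\kappa^k$. Then, for every $\delta\in(0,1)$,*

$$\lim_{b\to\infty}\ \liminf_{N,T\to\infty}\ \inf_{\check\Lambda}\ \mathcal R(\check\Lambda;b,\delta)\ \ge\ \operatorname{tr}(\Psi J_k^{-1}).$$

*The infimum is over all estimators, including those that use $\mu$, $\Lambda_0$ and $\Omega$.*

**Theorem 4 (Exact minimax risk)** *Let Assumption E hold and let $\mu$ have finite fourth moments. Suppose that $\kappa=N$, or that the strength condition in D.2 holds for some $q$.*

*(a) If $J_k>0$ and $T\ll m\kappa^{k+1}$, then for all $b$ and $\delta$ the estimator of Section 2.3 satisfies*

$$\limsup_{N,T\to\infty}\mathcal R(\tilde\Lambda;b,\delta)\le(1+\delta)\operatorname{tr}(\Psi V).$$

*(b) If $m\kappa^k\ll T\ll m\kappa^{k+1}$, or if $k=0$ and $T\ll m\kappa$, then*

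$$\lim_{\delta\to0}\ \lim_{b\to\infty}\ \liminf_{N,T\to\infty}\ \inf_{\check\Lambda}\ \mathcal R(\check\Lambda;b,\delta)=\operatorname{tr}(\Psi J_k^{-1}),$$

*and the same holds with $\limsup$ in place of $\liminf$.*

Take strong factors and $m=N$. The observed-factor risk $\operatorname{tr}\Psi$ is the minimax risk when $\sqrt T/N\to0$. When $\sqrt T/N\to\infty$ and $\mu$ has finite Fisher information, no estimator attains it. So the familiar rate condition marks a real loss of information.

The estimator in part (a) is not given $\mu$ or $\Omega$. By (5), knowing them would not lower the minimax constant.

**Remark 2.** Bai and Li (2016) also require bounded absolute row sums of the error covariance matrix. Under that extra restriction, the QMLE of a single loading keeps the observed-factor variance for $N\ll T\ll N^2$. The later steps remain, however. The distributions used to prove Theorem 3 change each absolute row sum of $\Omega$ by at most a constant times

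$$(m/T)^{1/2}\Big(\sqrt N+\sum_{i=1}^N\|\lambda_{0i}\|\Big). \tag{6}$$

For $\kappa=N$ and $k\ge2$ this tends to zero. Hence these bounds also hold within the class of summable covariances.

## 5 Consequences for the estimated factors

GLS estimation of the factors needs the inverse of $\bar\Omega=T^{-1}\sum_tE(e_te_t')$. Choi (2012) and Bai and Liao (2016) estimate it under structural or sparsity restrictions. Theorem 1 offers another route, which uses the inverse of $M_{zz}$. Take $W_0=\Lambda(\Lambda'\Lambda)^{-1}$ and define

$$\tilde f_t=(\tilde\Lambda'M_{zz}^{-1}\tilde\Lambda)^{-1}\tilde\Lambda'M_{zz}^{-1}(z_t-\bar z),\qquad f_t^{gls}=(\Lambda'\bar\Omega^{-1}\Lambda)^{-1}\Lambda'\bar\Omega^{-1}(z_t-\bar z).$$

Using $\hat\Lambda$ in place of $\tilde\Lambda$ only rotates $\tilde f_t$, so the estimator is feasible.

**Corollary 2 (Feasible GLS without sparsity)** *Let Assumptions A–C and D.1 hold with $k\ge1$ and $J_k>0$. If $\bar\Omega\ge C^{-1}I_N$ and $T/N^2\to\infty$, then*

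$$\frac1T\sum_{t=1}^T\|\tilde f_t-f_t^{gls}\|^2=o_p(N^{-1}).$$

The difference is of smaller order than the error of the infeasible GLS estimator. With principal components loadings, the same formula would just return the principal components.

**Remark 3.** The roles of $i$ and $t$ can be exchanged. Write $z_i=a+F\lambda_i+e_i$ for the $T\times1$ series of unit $i$, and let $(\lambda_i,e_i)$ be i.i.d. with $\lambda_i$ independent of $e_i$. Under the transposed assumptions, Theorems 1–4 apply to $F$, with $\mu$ the distribution of the standardized loadings. They then describe factor estimation in short panels with unknown serial dependence, beyond the usual condition $\sqrt N/T\to0$.

## 6 Conclusion

When the factors are independent of the errors, the information about the loadings falls in steps as $T$ passes successive powers of the factor strength. The amount lost is a Bhattacharyya bound of the factor distribution. If no linear combination of the factors is normal, some information always remains, and a simple instrumental variables estimator recovers almost all of it.

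The exact constants are proved for i.i.d. observations and errors near a normal law. At a boundary $T\asymp m\kappa^k$, the theorems only place the constant between the two adjacent values. The constant for $T$ growing faster than every power of $\kappa$, and a data-driven choice of $L$ and $\tau$, are not treated here.

## Supplement: Proofs

Below, $K$ is a constant that does not depend on $N$, $T$ or $m$ and may change from line to line.

### Appendix A: The information matrices

By inserting smooth cutoffs, (3) extends to every smooth $g$ that is bounded together with its derivatives. Taking $g=1$ gives $Es(f)=P(0)$.

**Proof of Proposition 1:** The spaces $\mathcal S_k$ increase with $k$, and $\mathcal S_0$ consists of the constants. This gives the ordering.

Consider (a). If $v'J_kv=0$, then $v'f\in\mathcal S_k$. Let $\varphi$ be the characteristic function of $v'f$. Taking $g(x)=e^{\mathrm iuv'x}$ in (3) gives $\varphi'(u)=\mathrm iP(\mathrm iuv)\varphi(u)$. So $\varphi$ is the exponential of a polynomial. By Marcinkiewicz (1939), such a characteristic function is normal. For the second claim, normal integration by parts gives $E[v'f\,g(f)]=E[v'\nabla g(f)]$, so $v'f\in\mathcal S_1$.

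Consider (b). The space $\mathcal S_1$ is spanned by the constants and the coordinates of the score $s=-\nabla\mu/\mu$. Since $Es=0$, $E(fs')=I_r$ and $E(ss')=\mathcal F$, we have $\Pi_1f=\mathcal F^{-1}s$.

Consider (c). Finite information gives $J_1<1$ by (b). Conversely, if some $J_k<1$, then $P(-\partial)\mu=s\mu$ as distributions, for some $s\in L^2(\mu)$ and some $P$ of degree $j\ge1$. We show that the information is then finite. Inequalities of this kind appear in Lions and Toscani (1995).

Choose a complex $c$ such that $P(\mathrm iu)+c\ne0$ for all real $u$. For $l<j$, partial fractions show that $u^l/(P(\mathrm iu)+c)$ is the Fourier transform of an integrable function. Convolving that function with the finite measure $(s+c)\mu$ shows that $\partial^l\mu\in L^1$. So $\mu$ has a density, and the equation gives $\partial^j\mu\in L^1$ as well. There are three cases.

- If $j=1$, the equation says that $\mu'/\mu\in L^2(\mu)$.

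- If $j=2$, write it as $\mu''+a\mu'=\tilde s\mu$ with $\tilde s\in L^2(\mu)$. For $0<\epsilon<1$, integration by parts gives
$$\int\frac{\mu'^2}{\mu+\epsilon}=-\int\tilde s\mu\log(\mu+\epsilon)\le\|\tilde s\|_{L^2(\mu)}\Big(\int\mu\log^2(\mu+\epsilon)\Big)^{1/2}.$$
Since $\mu$ is bounded, the last integrand is at most $K\sqrt\mu$. This is integrable because the variance is finite. Now let $\epsilon\to0$.

- If $j\ge3$, let $M(x)=\mu(x)+\sup_{|y-x|\le1}|\mu''(y)|$. This is integrable because $\mu''$ and $\mu'''$ are. Nonnegativity of $\mu$ gives $0\le\mu-|\mu'|t+Mt^2/2$ for $0\le t\le1$. Taking $t=(\mu/M)^{1/2}$ gives $\mu'^2/\mu\le9M/4$.

Consider (d). Let $X$ have the gamma density. For $k<\nu/2$, differentiating the density shows that $\mathcal S_k$ is spanned by $1,X^{-1},\dots,X^{-k}$. So $X^k(X-\Pi_kX)$ is the monic Laguerre polynomial of degree $k+1$ for the weight $x^{\nu-2k-1}e^{-x}$. Its squared norm for that weight is $(k+1)!\,\Gamma(\nu-k+1)$. Dividing by $\Gamma(\nu)$ and by the variance $\nu$ gives $J_k$. □

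**Lemma A.1** *For large $L$, the vectors $E\partial^\beta p(f)$, $|\beta|\le k$, are linearly independent. As $L\to\infty$ and $\tau\to0$, $g_0\to f-\Pi_kf$ in $L^2(\mu)$. If $J_k>0$, then (5) holds.*

**Proof of Lemma A.1:** Let $\mathcal H$ be the span of all Hermite functions. It is dense in the Schwartz space. If $E[P(\partial)g(f)]=0$ on $\mathcal H$, then $P(\mathrm iu)Ee^{\mathrm iu'f}=0$ for all $u$, so $P=0$. The polynomials of degree at most $k$ form a finite-dimensional space, so finitely many Hermite functions already force $P=0$. This is the first claim.

Let $\mathcal K=\{g\in\mathcal H:E\partial^\beta g(f)=0\text{ for }|\beta|\le k\}$. A function $s\in L^2(\mu)$ is orthogonal to $\mathcal K$ exactly when the functional $g\mapsto E(sg)$ on $\mathcal H$ is a linear combination of the functionals $g\mapsto E\partial^\beta g(f)$. This says that $s\in\mathcal S_k$. Hence the closure of $\mathcal K$ is $\mathcal S_k^\perp$.

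Comparing the objective at $g_0$ with its value at any fixed element of $\mathcal K^r$ gives $\limsup E\|f-g_0\|^2\le E\|\Pi_kf\|^2$. By Pythagoras, $g_0\to f-\Pi_kf$. So both $E(g_0f')$ and $E(g_0g_0')$ tend to $J_k$. □

### Appendix B: Proof of the convergence rate and the asymptotic representation

Write $\bar EX_t=T^{-1}\sum_tEX_t$. The estimator does not depend on $\alpha$, so we set $\alpha=0$. By Assumption D, any vector or matrix functions $X_t$ of $(f_t,e_t)$ satisfy

$$E\Big\|\frac1T\sum_t(X_t-EX_t)\Big\|^2\le\frac KT\max_tE\|X_t\|^2. \tag{B.1}$$

The span of $p$, the penalty $\|\Gamma\|^2=\int\|g\|^2$ and the constraints in (4) are invariant under rotations of $\mathbb R^r$. Multiplying the weights by an orthogonal matrix therefore only rotates $\hat\Lambda$ and leaves $\tilde\Lambda$ unchanged. We choose these rotations as in the next lemma.

**Lemma B.1** *Let Assumptions A–C hold. After multiplication of the weights by orthogonal matrices:*

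*(a) Under D.1, there is a nonrandom $W$ with $\|W\|\le KN^{-1/2}$, $W'\Lambda\to I_r$ and $\|\hat W-W\|=O_p((NT)^{-1/2})$.*

*(b) Under D.2, $\hat W_j'\Lambda\xrightarrow{p}I_r$, and $\|\hat W_j\|\le K\kappa^{-1/2}$ with probability tending to one. The matrix $\hat W_j$ remains independent of half $j$.*

**Proof of Lemma B.1:** Consider (a). Let $\Sigma=\Lambda\Lambda'+\bar\Omega$. Its first $r$ eigenvalues are of order $N$, and the others are bounded. Since $E\|z_t\|^4\le KN^2$, (B.1) gives $\|M_{zz}-\Sigma\|=O_p(NT^{-1/2})$.

Let $U$ be an orthonormal basis of the leading eigenspace, and put $W=U(U'\Sigma U)^{-1/2}$. Then $W'\Lambda\Lambda'W=I_r-W'\bar\Omega W\to I_r$. By the polar decomposition, $U$ can be chosen so that $W'\Lambda\to I_r$.

The Davis–Kahan theorem (Yu et al., 2015, Theorem 2) gives an orthogonal $O$ such that $\|\hat UO-U\|$ is at most $2^{3/2}\|M_{zz}-\Sigma\|$ divided by the eigenvalue gap of $\Sigma$. This is $O_p(T^{-1/2})$. The claim follows from $\hat WO=\hat UO(O'\hat U'M_{zz}\hat UO)^{-1/2}$, because the inverse square root is Lipschitz on well-conditioned matrices.

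Consider (b). For independent positive semidefinite $N\times N$ matrices $X_t$, Tropp (2016, Theorem 5.1) gives

$$E\Big\|\sum_tX_t\Big\|_2\le2\Big\|\sum_tEX_t\Big\|_2+K\log N\cdot E\max_t\|X_t\|_2.$$

Assumption C implies $E\max_t\|e_t\|^2\le KNT^{2/q}$. So $\|T^{-1}\sum_te_te_t'\|_2=o_p(\kappa)$ by D.2. With the Cauchy–Schwarz inequality for the cross terms, the covariance matrix of either half satisfies $\|M_{zz}-\Lambda\Lambda'\|_2=o_p(\kappa)$. This bounds $\hat W_j$ and gives $\hat W_j'\Lambda\Lambda'\hat W_j=I_r+o_p(1)$. Now rotate by the orthogonal polar factor of $\hat W_j'\Lambda$. □

**Lemma B.2** *Under the assumptions of Theorem 1, $\hat\Lambda=\Lambda\hat R+\Xi$, where $\hat R\xrightarrow{p}I_r$. For any nonrandom $N\times m$ matrices $B$ with $\|B\|_2\le K$,*

$$\Big\|B'\Xi-\frac1T\sum_tB'e_th(f_t)'\Big\|=o_p\big(\sqrt{m/T}\big)+O_p\big(\kappa^{-(k+1)/2}\big). \tag{B.2}$$

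**Proof of Lemma B.2:** We treat together the full sample under D.1 and one half under D.2. In the second case we condition on the other half. By Lemma B.1(b) and the subsequence criterion for convergence in probability, the weights may then be taken to be a nonrandom $W$ with $\|W\|\le K\kappa^{-1/2}$ and $W'\Lambda\to I_r$.

In both cases put

$$x_t=W'z_t=Af_t+\eta_t,\qquad A=W'\Lambda\to I_r,\qquad\eta_t=W'e_t,\qquad y_t=B'e_t.$$

Then $E\|\eta_t\|^q\le K\kappa^{-q/2}$ and $E\|y_t\|^4\le Km^2$. Moreover,

$$\hat x_t-x_t=\Delta'w_t,\qquad\|\Delta\|=O_p(T^{-1/2}),\qquad E\|w_t\|^4\le K,$$

where $w_t=(1,z_t'/\sqrt N)'$ under D.1 and $w_t=1$ under D.2.

*Step 1: the coefficients of the instrument.* The solution $\hat\Gamma$ of (4) is a function of the sample means of $pp'$, $p(x)x'$ and $\partial^\beta p$ at the points $\hat x_t$. This function is smooth near the corresponding means under $\mu$, because $\tau>0$ and the constraints have full rank by Lemma A.1.

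Let $\Gamma_N$ be its value at the $\bar E$-means for $x_t$, and put $g_N=\Gamma_N'p$. The functions being averaged are bounded and Lipschitz. Hence $\hat\Gamma-\Gamma_N=O_p(T^{-1/2})$ and $g_N\to g_0$ uniformly. By construction,

$$\bar E\,\partial^\beta g_N(x_t)=0\qquad\text{for }|\beta|\le k. \tag{B.3}$$

*Step 2: removing the estimated quantities.* Let $a$ be a Schwartz function. We claim that

$$\|\bar E[y_ta(x_t)w_t']\|_2\le K\kappa^{-1/2}. \tag{B.4}$$

Take unit vectors $u$ and $v$. Then $v'w_t$ is an affine function $c(f_t)$ with bounded coefficients, plus, under D.1, a term $N^{-1/2}v_2'e_t$ with $\|v_2\|\le1$. The latter term contributes $O(N^{-1/2})$. For the former, independence gives $E[u'y_t\,a(Af_t)c(f_t)]=0$, and $|a(x_t)-a(Af_t)|\le K\|\eta_t\|$. This proves (B.4).

By (B.1), the corresponding sample mean has operator norm $O_p(\kappa^{-1/2}+\sqrt{m/T})$. Apply this to the first derivatives of $p$ in a Taylor expansion. The second-order remainder is at most

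$$K\|\Delta\|^2\frac1T\sum_t\|y_t\|\|w_t\|^2=O_p(\sqrt m/T).$$

Therefore

$$\frac1T\sum_ty_t\{p(\hat x_t)-p(x_t)\}'=O_p\big((\kappa T)^{-1/2}+\sqrt m/T\big)=o_p\big(\sqrt{m/T}\big).$$

The first coordinate of $w_t$ is 1, so also $T^{-1}\sum_ty_tp(x_t)'=O_p(\kappa^{-1/2}+\sqrt{m/T})$. Together with Step 1, this gives

$$\frac1T\sum_ty_t\hat g(\hat x_t)'=\frac1T\sum_ty_tg_N(x_t)'+o_p\big(\sqrt{m/T}\big). \tag{B.5}$$

*Step 3: the bias.* Put $\gamma(w)=Eg_N(Af+w)$. Its derivatives up to order $k+1$ are bounded uniformly. By independence, (B.3) reads $\bar E\,\partial^\beta\gamma(\eta_t)=0$.

Let $c_j=\max_{|\beta|=j}\|\partial^\beta\gamma(0)\|$. Expanding these equations around zero gives

$$c_j\le K\sum_{l=j+1}^kc_l\,\kappa^{-(l-j)/2}+K\kappa^{-(k+1-j)/2},\qquad0\le j\le k.$$

By downward induction, $c_j\le K\kappa^{-(k+1-j)/2}$. Another Taylor expansion yields

$$\|\gamma(w)\|\le K(\kappa^{-1/2}+\|w\|)^{k+1}.$$

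Since $q\ge k+2$, Hölder's inequality gives

$$\|\bar E[y_tg_N(x_t)']\|=\|\bar E[y_t\gamma(\eta_t)']\|\le\sqrt r\sup_{\|u\|=1}\bar E\big[|u'y_t|\,\|\gamma(\eta_t)\|\big]\le K\kappa^{-(k+1)/2}. \tag{B.6}$$

*Step 4: the stochastic term.* Uniformly in $t$, $E\|g_N(x_t)-g_0(f_t)\|^4\to0$. So $X_t=y_t\{g_N(x_t)-g_0(f_t)\}'$ satisfies $\max_tE\|X_t\|^2=o(m)$. Also $E[y_tg_0(f_t)']=0$. By (B.1), (B.5) and (B.6),

$$\frac1T\sum_ty_t\hat g(\hat x_t)'=\frac1T\sum_ty_tg_0(f_t)'+o_p\big(\sqrt{m/T}\big)+O\big(\kappa^{-(k+1)/2}\big).$$

The first term on the right is $O_p(\sqrt{m/T})$.

Now put $\hat G=T^{-1}\sum_t\hat x_t\hat g(\hat x_t)'$ and

$$\hat R=\frac1T\sum_tf_t\hat g(\hat x_t)'\hat G^{-1},\qquad\Xi=\frac1T\sum_te_t\hat g(\hat x_t)'\hat G^{-1}.$$

Both $\hat G$ and $T^{-1}\sum_tf_t\hat g(\hat x_t)'$ converge in probability to the invertible matrix $E[fg_0(f)']$. This proves the lemma under D.1, and for each half under D.2.

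*Step 5: combining the halves.* Taking $B=I_N$ for the second half gives $\|\Xi_2\|=O_p(\sqrt{N/T}+1)=o_p(\sqrt\kappa)$. Hence $\hat W_1'\hat\Lambda_2\xrightarrow{p}I_r$. Averaging the two representations gives (B.2). □

**Proof of Theorems 1 and 2:** Apply (B.2) with $B=\sqrt\kappa W_0$. This gives

$$\|W_0'\Xi\|=\kappa^{-1/2}O_p\big(T^{-1/2}+\kappa^{-(k+1)/2}\big),$$

and so $W_0'\hat\Lambda\xrightarrow{p}I_r$. Since $(I_N-\Lambda^*W_0')\Lambda=0$, we have the identity

$$\tilde\Lambda-\Lambda^*=(\Xi-\Lambda^*W_0'\Xi)(W_0'\hat\Lambda)^{-1}.$$

The rows of $\Lambda^*$ in $\mathcal I$ form a matrix of norm at most $K\min(m,\kappa)^{1/2}$. The corresponding rows of $\Lambda^*W_0'\Xi$ therefore have norm $o_p(\sqrt{m/T})+O_p(\kappa^{-(k+1)/2})$. Applying (B.2) with the matrix that selects the rows in $\mathcal I$ proves Theorem 2. Theorem 1 is the case $m=N$, combined with (B.1). □

**Proof of Corollary 1:** Use Theorem 2 with $m=1$. The vectors $h(f_t)e_{it}$ have mean zero and bounded fourth moments, and their strong mixing coefficients are $O(j^{-3})$. Such an array obeys the central limit theorem when the variance of its normalized sum is bounded away from zero (White, 2001, Theorem 5.20). The Cramér–Wold device completes the proof. □

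### Appendix C: Proof of the efficiency bounds

**Proof of Theorem 3:** Fix $\epsilon\in(0,1)$ and $a>0$. Constants may depend on both.

*Step 1: coordinates.* Let $B$ be the $N\times m$ matrix that selects the variables in $\mathcal I$, and put $B_*=(I_N-W_0\Lambda_0')B$. Then $B_*'\Lambda_0=0$, and each column of $B_*-B$ has norm $O(\kappa^{-1/2})$.

The loss is a function of $\|B'(\check\Lambda-\Lambda^*)\Psi^{1/2}\|$, so it is unchanged when $B$ is multiplied on the right by an orthogonal matrix. We may therefore assume that $B_*'\Omega B_*=\operatorname{diag}(\sigma_j^2)$, where

$$\sum_j\sigma_j^2=(1+o(1))\sum_{i\in\mathcal I}\Omega_{ii}. \tag{C.1}$$

Discard the columns with $\sigma_j=0$, which can only lower the loss. Let $n\le m$ columns remain. Define

$$D=\Omega B_*\operatorname{diag}(\sigma_j^{-1}),\qquad\Upsilon=(\Lambda_0'\Omega^{-1}\Lambda_0)^{-1}.$$

Then $D'\Omega^{-1}D=I_n$, $D'\Omega^{-1}\Lambda_0=0$ and $\|D\|_2\le K$. The eigenvalues of $\Upsilon$ are of order $\kappa^{-1}$.

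Write $e=\Lambda_0\eta+D\xi+u$, where $\eta=\Upsilon\Lambda_0'\Omega^{-1}e$ and $\xi=D'\Omega^{-1}e$. Under $N(0,\Omega)$ the vectors $\eta\sim N(0,\Upsilon)$, $\xi\sim N(0,I_n)$ and $u$ are independent. Denote the densities of $\eta$ and $\xi$ by $p_\eta$ and $\phi$.

For an $n\times r$ matrix $H$ with entries in $[-a,a]$, put $\Theta=H/\sqrt T$ and $\Lambda_H=\Lambda_0+D\Theta$. Since $\|W_0'D\Theta\|\le K\sqrt{m/(\kappa T)}\to0$, we have, uniformly in $H$,

$$\sqrt T\,B'(\Lambda_H^*-\Lambda_0)=\sqrt T\,B_*'\Lambda_H(W_0'\Lambda_H)^{-1}=\operatorname{diag}(\sigma_j)H+o(\sqrt m). \tag{C.2}$$

*Step 2: the least favorable errors.* For $l=1,\dots,r$, let $s_l=\Pi_kf_l$ and let $P_l$ be its polynomial in (3). Then $P_l(0)=Es_l=0$ and $Es_l^2\le1$.

Choose a smooth, compactly supported function $\omega_0\ge0$ such that $\omega(\eta)=\omega_0(\Upsilon^{-1/2}\eta)$ satisfies $E\omega=1$ and $E(\omega-1)^2\le\epsilon^2$. The function $\omega_0$ does not depend on $N$ or $T$. Put

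$$Q_l=\frac{P_l(-\partial)(\omega p_\eta)}{p_\eta}.$$

Then $|Q_l|\le K\kappa^{k/2}$ and $EQ_l(\eta)=P_l(0)=0$. Both $Q_l$ and $\omega$ vanish unless $\|\eta\|\le K\kappa^{-1/2}$.

Apply (3) to the test function $f\mapsto(\omega p_\eta)(x-f)$. For independent $f$ and $\eta$, and $x=f+\eta$, this gives the exact identity

$$E[Q_l(\eta)\mid x]=E[s_l(f)\omega(\eta)\mid x]. \tag{C.3}$$

So although $Q_l$ may be of order $\kappa^{k/2}$, the part of it that is visible through $x$ is bounded in $L^2$.

Let $H_l$ be the $l$th column of $H$, and let $t_l=\xi'H_l/\sqrt n$. This variable is normal with variance at most $a^2$. Put $\psi(t)=c\sin(t/c)$. Since $|1-\psi'(t)|\le t^2/(2c^2)$, we can fix $c$ so large that $E[\xi_j^2(1-\psi'(t_l))^2]\le\epsilon^2$ for all $j$, $l$ and $H$.

Define $\pi_H$ by its density with respect to $N(0,\Omega)$:

$$\ell_H(\eta,\xi)=1-\sqrt{n/T}\sum_{l=1}^rQ_l(\eta)\psi(t_l).$$

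For $k\ge1$ put $\delta_T=(m\kappa^k/T)^{1/2}$, which tends to zero. For $k=0$ all $s_l$ and $Q_l$ vanish, and we put $\delta_T=0$. In both cases,

$$|\ell_H-1|\le K\delta_T,\qquad|\partial\ell_H/\partial\xi_j|\le K\delta_T. \tag{C.4}$$

Because $EQ_l=E\psi(t_l)=0$, $\pi_H$ is eventually a probability distribution with mean zero. Also $\|\Lambda_H-\Lambda_0\|^2\le Km/T$. Hence, for large $b$, all pairs $(\Lambda_H,\pi_H)$ eventually lie in $\mathcal N(b,\delta)$.

*Step 3: the Fisher information.* Take $\alpha=0$. Under $(\Lambda_H,\pi_H)$,

$$z=\Lambda_0x+Dy+u,\qquad x=f+\eta,\qquad y=\Theta f+\xi.$$

The vector $u$ is independent of $(x,y)$, and its distribution does not involve $H$. So the data reduce to $T$ copies of $(x,y)$, with density

$$p_H(x,y)=\int\phi(y-\Theta f)\,p_\eta(x-f)\,\ell_H(x-f,y-\Theta f)\,d\mu(f).$$

This density is positive and continuously differentiable in $H$.

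Let $p_H^\circ$ and $E^\circ$ denote the density and the expectation when $\ell_H$ is replaced by 1. Under $E^\circ$ the variables $f$, $\eta$ and $\xi$ are independent. By (C.4), $p_H/p_H^\circ=1+O(\delta_T)$ uniformly.

Fix a row $j$ and put $\chi_l(\xi)=\xi_j\psi'(t_l)$. Differentiation under the integral gives

$$U_l:=\frac{\sqrt T}{p_H^\circ}\frac{\partial p_H}{\partial H_{jl}}=E^\circ\Big[f_l\Big(\xi_j\ell_H-\frac{\partial\ell_H}{\partial\xi_j}\Big)-Q_l(\eta)\chi_l(\xi)\,\Big|\,x,y\Big]. \tag{C.5}$$

The information in the whole sample about row $j$ of $H$ is $E^\circ[UU'\,p_H^\circ/p_H]$, where $U=(U_1,\dots,U_r)'$.

We next replace $Q_l$ by $s_l\omega$ in (C.5). For $k=0$ there is nothing to do. For $k\ge1$ put $d=Q_l(\eta)-s_l(f)\omega(\eta)$. Then $E^\circ(d\mid x)=0$ by (C.3), and $E^\circ d^2\le K\kappa^k$.

The distribution of $(f,\eta)$ given $(x,y)$ is its distribution given $x$, reweighted in proportion to $\phi(\xi)$. The vector $\xi-\Theta\eta=y-\Theta x$ is a function of $(x,y)$. Therefore

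$$E^\circ\Big[d\,\chi_l(\xi-\Theta\eta)\frac{\phi(\xi-\Theta\eta)}{\phi(\xi)}\,\Big|\,x,y\Big]=0. \tag{C.6}$$

For $\|v\|\le1$ we have $|\chi_l(\xi-v)-\chi_l(\xi)|\le K\|v\|(1+|\xi_j|)$. Also, $\phi(\xi-v)/\phi(\xi)-1=e^{v'\xi-\|v\|^2/2}-1$ has $L^4$ norm at most $K\|v\|$. Hence, with $K$ independent of the dimension $n$,

$$E^\circ\Big|\chi_l(\xi)-\chi_l(\xi-v)\frac{\phi(\xi-v)}{\phi(\xi)}\Big|^2\le K\|v\|^2.$$

Where $d\ne0$, we have $\|\Theta\eta\|^2\le Km/T\to0$. Apply the last bound with $v=\Theta\eta$, conditionally on $(f,\eta)$, and use (C.6). It follows that $E^\circ[d\chi_l(\xi)\mid x,y]$ has $L^2$ norm at most $K\kappa^{k/2}\sqrt{m/T}=K\delta_T$.

Combining this with (C.4) and (C.5),

$$U_l=E^\circ\big[\xi_j\{f_l-s_l(f)\omega(\eta)\psi'(t_l)\}\mid x,y\big]+O_{L^2}(\delta_T).$$

Write $1-\omega\psi'=(1-\psi')+\psi'(1-\omega)$. By the choice of $\omega_0$ and $c$, the variable $\xi_js_l(1-\omega\psi')$ has $L^2$ norm at most $2\epsilon$. Conditional expectation is a contraction, so for every unit vector $v\in\mathbb R^r$,

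$$\{E^\circ(v'U)^2\}^{1/2}\le(v'J_kv)^{1/2}+2\sqrt r\,\epsilon+K\delta_T.$$

Since $J_k\le I_r$, the information about row $j$ is eventually at most $J_k+9r\epsilon I_r$, uniformly in $j$ and $H$.

*Step 4: the Bayes risk.* Give the entries of $H$ independent priors with density $a^{-1}\cos^2(\pi x/(2a))$ on $[-a,a]$. The Fisher information of this density is less than $10/a^2$.

The van Trees inequality (Gill and Levit, 1995) states that the Bayes mean squared error matrix is at least the inverse of the sum of the average Fisher information and the prior information. Apply it to the $j$th row $H_{(j)}$, with the other rows known. Every estimator $\check H_{(j)}$ satisfies

$$E(\check H_{(j)}-H_{(j)})'\Psi(\check H_{(j)}-H_{(j)})\ge\operatorname{tr}\big[\Psi\{J_k+(9r\epsilon+10/a^2)I_r\}^{-1}\big]. \tag{C.7}$$

Given $\check\Lambda$, put $\check H=\sqrt T\operatorname{diag}(\sigma_j^{-1})B'(\check\Lambda-\Lambda_0)$. By (C.2), the truncated loss is at least

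$$\min\left\{\frac{\sum_j\sigma_j^2(\check H_{(j)}-H_{(j)})'\Psi(\check H_{(j)}-H_{(j)})}{\sum_{i\in\mathcal I}\Omega_{ii}},\ b\right\}-o(1),$$

uniformly in $H$ and $\check\Lambda$. Project each $\check H_{(j)}$ on $[-a,a]^r$ in the metric given by $\Psi$. This does not increase the first entry of the minimum, and it bounds that entry by a constant. For large $b$ the truncation is then inactive.

The supremum of the risk is at least its prior average. By (C.1) and (C.7), the left side of Theorem 3 is therefore at least the right side of (C.7). Let $\epsilon\to0$ and $a\to\infty$. □

**Proof of the bound (6):** Passing from $N(0,\Omega)$ to $\pi_H$ changes only one block of the second moments of $(\eta,\xi,u)$. By integration by parts, that block becomes

$$E_{\pi_H}(\eta\xi')=-T^{-1/2}\sum_{l=1}^r\nabla P_l(0)\,E\psi'(t_l)\,H_l'.$$

So the $(i,i')$ entry of the covariance matrix changes by at most

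$$KT^{-1/2}\big(\|\lambda_{0i}\|\,\|(DH)_{(i')}\|+\|\lambda_{0i'}\|\,\|(DH)_{(i)}\|\big).$$

Sum over $i'$ and use $\|DH\|\le K\sqrt m$. □

**Proof of Theorem 4:** Consider (a). It suffices to bound the risk along an arbitrary sequence $(\Lambda,\pi)\in\mathcal N(b,\delta)$. Along it, $\|\Lambda-\Lambda_0\|^2\le bm/T=o(\kappa)$. So the eigenvalues of $\Lambda'\Lambda$ are of order $\kappa$, $W_0'\Lambda\to I_r$, and $\sum_{i\in\mathcal I}\|\lambda_i\|^2\le Km$. These are the only properties of the loadings used in Appendix B. Assumption C holds for every $q$. Thus Theorem 2 applies, and its remainder is $o_p(m/T)$.

The linear terms $\zeta_i=T^{-1}\sum_th(f_t)e_{it}$ satisfy

$$T\,E(\zeta_i'\Psi\zeta_i)=E_\pi(e_{it}^2)\operatorname{tr}(\Psi V)\le(1+\delta)\,\Omega_{ii}\operatorname{tr}(\Psi V).$$

The square root of the untruncated loss differs by $o_p(1)$ from that of the linear terms. The function $x\mapsto\min(x^2,b)$ is bounded and Lipschitz. This proves (a).

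Consider (b). Theorem 3 gives the lower bound, which settles the case of singular $J_k$. If $J_k>0$, part (a) and (5) give the matching upper bound. □

### Appendix D: Proof of the result for the estimated factors

**Proof of Corollary 2:** Set $\alpha=0$ and $\Sigma=\Lambda\Lambda'+\bar\Omega$. By the Woodbury identity, $f_t^{gls}$ is unchanged when $\bar\Omega$ is replaced by $\Sigma$. Put

$$Y=\Sigma^{-1/2}\Lambda,\qquad\tilde Y=\Sigma^{-1/2}\tilde\Lambda,\qquad S=\Sigma^{-1/2}M_{zz}\Sigma^{-1/2}.$$

Then $Y'Y\to I_r$. Theorem 1 gives $\|\tilde Y-Y\|^2=O_p(N/T+N^{-(k+1)})=o_p(N^{-1})$.

Every unit linear combination of $\Sigma^{-1/2}z_t$ has a bounded fourth moment. By (B.1),

$$\|S-I_N\|=O_p(N/\sqrt T)=o_p(1),\qquad\|(S-I_N)Y\|=O_p\big(\sqrt{N/T}\big)=o_p(N^{-1/2}).$$

Hence $S^{-1}\tilde Y-Y=S^{-1}\{(\tilde Y-Y)-(S-I_N)Y\}=o_p(N^{-1/2})$. It follows that

$$Z:=S^{-1}\tilde Y(\tilde Y'S^{-1}\tilde Y)^{-1}-Y(Y'Y)^{-1}=o_p(N^{-1/2}).$$

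Finally, $T^{-1}\sum_t\|\tilde f_t-f_t^{gls}\|^2=\operatorname{tr}(Z'SZ)=o_p(N^{-1})$. □
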